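# Sharp subproblem tolerances for ADMM applied to linear parabolic state constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Glowinski, Song and Yuan proved that the alternating direction method of multipliers (ADMM) converges for linear parabolic state constrained control problems without assuming a Lagrange multiplier. Their theorem requires exact subproblem solutions, while their implementation uses a residual test. We determine how far exactness can be relaxed. Residuals of size $o((\log k)^{-1/2})$ suffice for convergence. In space dimension $d\ge3$, this condition on a nonincreasing tolerance is also necessary, for every problem in the class, and we find the exact worst-case limiting error. We then study the implemented test, with its tolerance below an explicit bound. The mean square error stays bounded, and individual iterates grow at most like an explicit power of the iteration counter. The exponent is sharp for every problem with $d\ge3$ and nonzero optimal control, and over the class of problems with $d=2$. The lower bounds concern the iterates that the tests accept, not those of a particular inner solver.

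**Mathematics Subject Classification** 49J20 · 90C25 · 65K05

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $\omega\subset\Omega$ a nonempty open set, $Q=\Omega\times(0,T)$ and $\mathcal O=\omega\times(0,T)$. The problem studied in this article is

$$\min_{v\in L^2(\mathcal O)}\ J(v)=\frac12\iint_Q|y-y_d|^2\,dxdt+\frac\gamma2\iint_{\mathcal O}|v|^2\,dxdt\quad\text{subject to}\quad a\le y\le b\ \text{ a.e. in }Q,\tag{1}$$

where the state $y=S(v)$ solves

$$\partial_ty-\nu\Delta y+a_0y=v\chi_{\mathcal O}\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=\varphi.\tag{2}$$

Here $\gamma,\nu>0$, $y_d\in L^2(Q)$ and $0\le a_0\in L^\infty(Q)$. The constants $a,b$ satisfy $a\le0<b$ and $a\le\varphi\le b$. The feasible set is assumed nonempty, and $u$ denotes the unique solution.

In general, problem (1)–(2) has no Lagrange multiplier in $L^2(Q)$. Glowinski, Song and Yuan [5] showed that ADMM nevertheless converges strongly; a result of this type for inverse problems appears in [7]. Each iteration requires the solution of an unconstrained parabolic control problem. The analysis in [5] takes this solution to be exact. The implementation there runs conjugate gradient (CG) steps until the residual is small relative to either the initial residual or the current control. It is thus natural to ask how much of the convergence theorem survives under such a test.

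The classical theory of inexact ADMM assumes a multiplier and summable errors [3]. Relative error criteria are developed in [4], again with a multiplier. For parabolic problems with control constraints, where a multiplier exists, summable tolerances are used in [11] and a fixed reduction of the initial residual is shown to suffice in [12]. Nonsummable errors in related methods for monotone inclusions are considered in [8]. Liu and Hu [9] recently obtained sharp last-iterate bounds for Douglas–Rachford splitting when a minimizer exists. Errors $e_k$ in the update of the governing sequence enter their bound through $\sum_{k<n}\|e_k\|/\sqrt{n-k}$. The residual of the control subproblem turns out to be far less harmful than an error of that kind.

Our upper bounds use the moving reference points of Zamani and Glineur [13], which refine an idea of Shamir and Zhang [10]. An energy of the form used in Lemma 2 appears in [9]. Last iterates of subgradient methods are known to lose a logarithmic factor [6,13], and a polynomial factor occurs in upper bounds for stochastic gradient descent [1]. Our lower bounds accumulate errors over many spectral scales, the mechanism behind the failure of maximal regularity in the supremum norm [2]. The new points are a Lyapunov functional giving the exact growth exponent without a multiplier, and a realization of the worst case within a given problem (1)–(2).

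We prove the following.

- If the $k$-th residual is at most $\varepsilon_k$, then
$$\limsup_{n\to\infty}\|u^n-u\|\le\frac1{2\gamma}\limsup_{k\to\infty}\varepsilon_k\sqrt{\log k}.$$
If $d\ge3$ and $\{\varepsilon_k\}$ is nonincreasing, equality is attained for all data and initial values.

- Suppose that the test of [5] is used with a tolerance $\rho\gamma$ below the bound (6). Then $\|u^n\|\le n^{\alpha(\rho)+o(1)}$, where
$$\alpha(\rho)=\frac12\cdot\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}.$$
This exponent is attained whenever $d\ge3$ and $u\ne0$. It cannot be lowered over the class of problems with $d=2$. In particular, no positive tolerance makes this test guarantee bounded iterates.

The algorithm is stated in Sect. 2. Prescribed tolerances are analyzed in Sect. 3 and the test of [5] in Sect. 4. Sect. 5 contains the lower bounds, Sect. 6 gives examples in low dimensions, and Sect. 7 concludes.

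## 2 An inexact ADMM for problem (1)–(2)

Let $U=L^2(\mathcal O)$ and $Y=L^2(Q)$, both with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Write $S(v)=Bv+S(0)$, where $B:U\to Y$ is linear and compact. Let $K=\{z\in Y: a\le z\le b\}$, with the pointwise projection $P_K$. Fix $\beta>0$, put $y^k=S(u^k)$, and define

$$j_k(v)=J(v)+(\lambda^k,S(v)-z^{k+1})+\frac\beta2\|S(v)-z^{k+1}\|^2 .$$

**Algorithm 1** Given $(u^0,\lambda^0)\in U\times Y$ and $\tau\ge0$, for $k\ge0$:

$$z^{k+1}=P_K(y^k+\lambda^k/\beta),\tag{3}$$

$$\text{choose }u^{k+1}\in U\text{ with }\ \|Dj_k(u^{k+1})\|\le\max\{\tau\|Dj_k(u^k)\|,\ \varepsilon_{k+1}\},\tag{4}$$

$$\lambda^{k+1}=\lambda^k+\beta(y^{k+1}-z^{k+1}).\tag{5}$$

A sequence satisfying (3)–(5) is called a *run*. It is *exact* if $Dj_k(u^{k+1})=0$ at each step. We consider two tests.

- **(A)** The numbers $\varepsilon_k\ge0$ are prescribed.
- **(R)** $\tau>0$ and $\varepsilon_k=\tau\|u^k\|$.

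We write $\rho=\tau/\gamma$. The upper bounds assume

$$\tau<\tau_*:=\frac{\gamma}{1+2\gamma+\|B\|\sqrt{\beta\gamma}}.\tag{6}$$

**Remark 1** Test (R) is the stopping rule of [5, Algorithm 2], with $\tau=tol$. Hence the ADMM-CG method of [5] generates a run under (R). For small $\gamma$, condition (6) is barely stronger than $\rho<1$.

## 3 Convergence of Algorithm 1 under test (A)

### 3.1 Preliminaries

Let $H=\gamma I+B^*B$ be the Hessian of $J$. On $U$ we also use $\langle v,w\rangle=(Hv,w)$ and its norm $|\cdot|$. Define

$$g^k=DJ(u^k)+B^*\lambda^k,\quad f^k=H^{-1}g^k,\quad p^k=\beta(y^k-z^{k+1}),\quad \xi^k=\lambda^k+p^k,\quad s^k=\lambda^k-\beta y^k .$$

Then $\gamma\|v\|^2\le|v|^2$ and $|f^k|^2\le\|g^k\|^2/\gamma$. From (5),

$$Dj_k(u^{k+1})=g^{k+1},\qquad Dj_k(u^k)=g^k+B^*p^k,\qquad s^{k+1}=s^k+p^k,\tag{7}$$

$$(H+\beta B^*B)(u^{k+1}-u^k)=g^{k+1}-g^k-B^*p^k.\tag{8}$$

Let $\sigma(\mu)=\sup_{z\in K}(\mu,z)$. By (3), $\xi^k$ is normal to $K$ at $z^{k+1}$, so $\sigma(\xi^k)=(\xi^k,z^{k+1})$.

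For $\mu\in Y$, let $v(\mu)$ solve $DJ(v)+B^*\mu=0$. The duality gap is

$$\Phi(\mu)=J(u)+\sigma(\mu)-J(v(\mu))-(\mu,S(v(\mu))).$$

**Lemma 1** *One has $\Phi(\mu)\ge\frac12|v(\mu)-u|^2$ for all $\mu\in Y$, and $\inf_Y\Phi=0$.*

*Proof* Expanding $J+(\mu,S(\cdot))$ at its minimizer gives $\Phi(\mu)=\frac12|v(\mu)-u|^2+\sigma(\mu)-(\mu,S(u))$. The first claim follows because $S(u)\in K$.

Let $v_m$ minimize $J(v)+\frac m2\operatorname{dist}(S(v),K)^2$, and put $\mu_m=m(S(v_m)-P_KS(v_m))$. Then $v_m=v(\mu_m)$ and $\sigma(\mu_m)=(\mu_m,P_KS(v_m))$, so $\Phi(\mu_m)\le J(u)-J(v_m)$. The penalized minimum is at most $J(u)$. Hence $\{v_m\}$ is bounded and its weak cluster points are feasible. Thus $\liminf J(v_m)\ge J(u)$. □

In Sects. 3 and 4, constants $C$ are independent of $k$, $n$, $\mu$ and the small parameter $\theta$. Constants $C'$ may also depend on the run, on $\mu$ and on $\theta$, but never on $n$.

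**Lemma 2** *Let $\mu^k\in Y$, $0<\theta_k\le\frac12$ and $\mu^{k+1}=\mu^k+\theta_k(\xi^k-\mu^k)$. Put $e^i=s^i-\mu^i+\beta S(v(\mu^i))$ for $i=k,k+1$, and*

$$\delta^k=u^k-v(\mu^k),\qquad G_k=\langle\delta^k,f^k\rangle-|\delta^k|^2-\frac{\|p^k\|^2}{2\beta},\qquad \mathcal R_k^2=|\delta^k|^2+|f^k|^2+\|p^k\|^2 .$$

*Then*

$$\Phi(\mu^{k+1})+\frac{\theta_k}{2\beta}\|e^k+p^k\|^2\le\Phi(\mu^k)+\frac{\theta_k}{2\beta}\|e^k\|^2+\theta_kG_k+C\theta_k^2\mathcal R_k^2,\tag{9}$$

$$\|e^{k+1}\|^2\le(1-\theta_k)^2\|e^k+p^k\|^2+C\theta_k\mathcal R_k^2,\tag{10}$$

$$v(\mu^{k+1})-v(\mu^k)=\theta_k(\delta^k-f^k-H^{-1}B^*p^k),\tag{11}$$

$$\|B^*e^k\|\le C\mathcal R_k,\qquad\|B^*(e^{k+1}-e^k-p^k)\|\le C\theta_k\mathcal R_k.\tag{12}$$

*Proof* We omit the index $k$. The definitions give

$$B^*(\lambda-\mu)=H(f-\delta),\qquad e=\lambda-\mu-\beta B\delta .$$

These imply (11) and the first bound in (12). Since $\xi-\mu=e+p+\beta B\delta$, relations (7) and (11) yield

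$$e^{k+1}=(1-\theta)(e+p)-\theta\beta B(f+H^{-1}B^*p).$$

The second bound in (12) follows. Squaring this identity and using $\|B^*(e+p)\|\le C\mathcal R$ gives (10).

The function $\sigma$ is convex, and $\Phi-\sigma$ is quadratic with gradient $-S(v(\mu))$ and Hessian $BH^{-1}B^*$. Therefore

$$\Phi(\mu^{k+1})\le\Phi(\mu)+\theta\big[\sigma(\xi)-\sigma(\mu)-(S(v(\mu)),\xi-\mu)\big]+\tfrac12|v(\mu^{k+1})-v(\mu)|^2 .$$

As $\sigma(\xi)=(\xi,z^{k+1})$ and $\sigma(\mu)\ge(\mu,z^{k+1})$, the bracket is at most

$$(B\delta-p/\beta,\ \lambda-\mu+p)=\langle\delta,f-\delta\rangle-\frac1\beta(p,e+p)=G+\frac{\|e\|^2-\|e+p\|^2}{2\beta}.$$

Together with (11), this proves (9). □

The next lemma absorbs the first entry of the maximum in (4), in the spirit of [12].

**Lemma 3** *Assume (6), and let $k_0\ge1$. Consider a run under (R), or under (A) with $\varepsilon_k\le(1+1/\gamma)\varepsilon_{k+1}$ for $k\ge k_0$. There are $q<1$ and $\bar\theta>0$, depending only on $\tau,\beta,\gamma,\|B\|$, such that positive weights with $(1-\bar\theta)^2c_{k+1}\le c_k$ satisfy*

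$$\sum_{k=k_0}^nc_k|f^k|^2\le\frac1\gamma\sum_{k=k_0}^nc_k\varepsilon_k^2+\frac q\beta\sum_{k=k_0}^nc_k\|p^k\|^2+C'c_{k_0}.$$

*Proof* Put $I_{k+1}=\|Dj_k(u^k)\|$ if $\tau\|Dj_k(u^k)\|>\varepsilon_{k+1}$, and $I_{k+1}=0$ otherwise. Then $\|g^k\|\le\tau I_k$ if $I_k>0$, and $\|g^k\|\le\varepsilon_k$ otherwise. Let $D_0=1-\tau-\rho(1+\tau)$. By (6),

$$D_0(1-\tau)\ge1-2\tau-\rho>\tau\|B\|\sqrt{\beta/\gamma}.\tag{13}$$

Suppose that $I_{k+1}>0$. We claim that $\varepsilon_k\le(1-D_0)I_{k+1}$. Under (A) this is immediate. Under (R) we have $\|u^{k+1}\|<I_{k+1}$, and (8) gives $\|u^{k+1}-u^k\|\le(1+\tau)I_{k+1}/\gamma$, which proves the claim.

By (7), $I_{k+1}\le\|g^k\|+\|B\|\|p^k\|$. Distinguishing the cases $I_k>0$ and $I_k=0$, we obtain $I_{k+1}\le\tau I_k+\|B\|\|p^k\|/D_0$. By convexity,

$$I_{k+1}^2\le\tau I_k^2+\frac{\|B\|^2}{D_0^2(1-\tau)}\|p^k\|^2 .$$

Multiplying by $c_k$ and summing gives

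$$\big((1-\bar\theta)^2-\tau\big)\sum_{k=k_0}^nc_kI_k^2\le c_{k_0}I_{k_0}^2+\frac{\|B\|^2}{D_0^2(1-\tau)}\sum_{k=k_0}^nc_k\|p^k\|^2 .$$

Since $\gamma|f^k|^2\le\varepsilon_k^2+\tau^2I_k^2$, the assertion follows from (13) when $\bar\theta$ is small. □

### 3.2 Global convergence

**Theorem 1** *Consider a run under (A), and let $\ell=\limsup_k\varepsilon_k\sqrt{\log k}$.*

*(i) If (6) holds and $\ell=0$, then $u^n\to u$ in $U$ and $z^n\to S(u)$ in $Y$.*

*(ii) If $\tau=0$, then $\limsup_n\|u^n-u\|\le\ell/(2\gamma)$.*

*Proof* We may assume $\ell<\infty$. Fix $\ell'>\ell$. After enlarging the tolerances, we may suppose that $\varepsilon_k=\ell'/\sqrt{\log k}$ for $k\ge k_0$, with $k_0$ so large that Lemma 3 applies. Fix $\mu\in Y$, an integer $N\ge1$ and a small $\theta>0$. For large $n$, apply Lemma 2 recursively with

$$\mu^{k_0}=\mu,\qquad \theta_k^{-1}=\theta^{-1}+(2-\theta)\max\{n-N-k,0\}.$$

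Then $\theta_{k+1}(1-\theta_k)^2\le\theta_k$. By (9), (10) and Young's inequality, $V_k=\Phi(\mu^k)+\frac{\theta_k}{2\beta}\|e^k\|^2$ satisfies

$$V_{k+1}\le V_k+\theta_k\Big[\big(\tfrac14+C\theta\big)|f^k|^2-\theta|\delta^k|^2-\big(\tfrac1{2\beta}-C\theta\big)\|p^k\|^2\Big].$$

Sum from $k_0$ to any index $j\le n$, and use Lemma 3 with $c_k=\theta_k$. As $n\to\infty$, we have $\theta_{k_0}\to0$ and $\sum_{k=k_0}^n\theta_k/\log k\to1/(2-\theta)$. Hence, uniformly in $j$,

$$\Phi(\mu^{j+1})+\theta\sum_{k=k_0}^j\theta_k\big(|\delta^k|^2+\|p^k\|^2\big)\le V+o(1),\qquad V:=\Phi(\mu)+\frac{(\frac14+C\theta)\ell'^2}{\gamma(2-\theta)}.$$

Note that $V$ does not depend on $N$. With Lemma 1, we obtain

$$\sum_{k=n-N}^n\big(|\delta^k|^2+\|p^k\|^2\big)\le\frac V{\theta^2}+o(1),\qquad|u^k-u|\le|\delta^k|+\sqrt{2V}+o(1)\quad(n-N\le k\le n).\tag{14}$$

If $\ell=0$, then $V$ can be made arbitrarily small with $\theta$ fixed. Thus $u^n\to u$ and $p^n\to0$, which proves (i).

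Now let $\tau=0$, so that $g^k\to0$. Let $\nabla$ denote the forward difference in $k$. Monotonicity of the normal cone and (7) give

$$0\le(\nabla\lambda+\nabla p,\ \nabla y-\nabla p/\beta)=\langle\nabla f-\nabla u,\nabla u\rangle-\beta^{-1}(\nabla p,p^{k+1}).$$

It follows that $\|p^{k+1}\|^2\le\|p^k\|^2+\frac\beta2|f^{k+1}-f^k|^2$. With (14), this gives $\limsup\|p^n\|^2\le V/(\theta^2N)$ for every $N$. Hence $p^n\to0$, and $u^{n+1}-u^n\to0$ by (8).

Choose $k\in[n-N,n]$ minimizing $|\delta^k|$. Then (14) yields

$$\sqrt\gamma\,\limsup_n\|u^n-u\|\le\sqrt{V/(\theta^2N)}+\sqrt{2V}.$$

Let $N\to\infty$, and then $\theta\to0$, $\Phi(\mu)\to0$ and $\ell'\to\ell$. This proves (ii). □

## 4 Error bounds for Algorithm 1 under test (R)

### 4.1 Ergodic bound

**Theorem 2** *Assume (6). Every run under (R) satisfies*

$$\limsup_{n\to\infty}\Big(\frac1n\sum_{k=1}^n\|u^k-u\|^2\Big)^{1/2}\le\frac{\rho}{1-\rho}\|u\| .$$

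*Proof* Fix a small $\theta$ and choose $\mu$ with $\Phi(\mu)\le\theta^2$. At each step, apply (9) with this same $\mu$ and $\theta$, and discard the nonnegative first term on the left. The terms containing $e^k$ telescope, because $s^{k+1}=s^k+p^k$. Using $2G_k\le|f^k|^2-|\delta^k|^2-\|p^k\|^2/\beta$ and Lemma 3 with $c_k=1$, we find

$$(1-C\theta)\,\gamma\sum_{k=1}^n\|u^k-v(\mu)\|^2\le(1+C\theta)\frac{\tau^2}\gamma\sum_{k=1}^n\|u^k\|^2+2n\theta+C'.$$

By Lemma 1, $\|v(\mu)-u\|\le C\theta$. The root mean square error $X_n$ therefore satisfies $X_n\le(1+C\theta)\rho(X_n+\|u\|)+C\sqrt\theta+o(1)$. Let $n\to\infty$ and then $\theta\to0$. □

### 4.2 Nonergodic bound

To reach the sharp exponent, we add a further term to the functional $V_k$.

**Theorem 3** *Assume (6). Every run under (R) satisfies $\|u^n\|=O(n^{\alpha'})$ for each $\alpha'>\alpha(\rho)$.*

*Proof* Choose $\rho<\rho_2<\rho_1<1$ with $\alpha(\rho_1)<\alpha'$, and put

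$$\kappa=(1-\rho_1^2)^{-1/2}=1+2r,\qquad c_*=\frac{\kappa}{4(1+r)}<\frac12 .$$

Then $\rho_1^2=4r(1+r)/\kappa^2$ and $2\alpha(\rho_1)=r/(1+r)$. For small $\theta$, apply Lemma 2 recursively with

$$\mu^1=0,\qquad\theta_k^{-1}=\theta^{-1}+(2+2r-\theta)(n+1-k)\quad(1\le k\le n+1).$$

Define

$$x^k=u^k-u,\quad\eta^k=x^k-\delta^k,\quad w^k=\eta^k+\theta_kH^{-1}B^*e^k,\quad \tilde{\mathcal R}_k^2=\mathcal R_k^2+|\eta^k|^2 .$$

We have $0\le\theta_{k+1}-\theta_k\le C\theta_k^2$. Hence (11) and (12) give

$$w^k=\eta^k+O(\theta_k\mathcal R_k),\qquad w^{k+1}-w^k=\theta_k(\delta^k-f^k)+O(\theta_k^2\mathcal R_k).$$

Consequently,

$$r|w^{k+1}|^2\le r|w^k|^2+2r\theta_k\langle\eta^k,\delta^k-f^k\rangle+C\theta_k^2\tilde{\mathcal R}_k^2 .\tag{15}$$

By Lemma 1, we also have

$$\Psi_k:=\Phi(\mu^k)+r|w^k|^2\ge\frac\kappa2|\eta^k|^2-C\theta_k\tilde{\mathcal R}_k^2 .\tag{16}$$

The key step is the following identity, which is verified by expansion with $\delta=x-\eta$:

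$$\langle\delta,f\rangle-|\delta|^2+2r\langle\eta,\delta-f\rangle=r\kappa|\eta|^2+c_*\big(|f|^2-\rho_1^2|x|^2\big)-\frac1{4c_*}|x-\kappa\eta-2c_*f|^2 .\tag{17}$$

Combine (9), (10), (15) and (17), and bound $r\kappa|\eta^k|^2$ by (16). The remainder is absorbed using

$$\tilde{\mathcal R}_k^2\le C\big(|x^k|^2+|f^k|^2+\|p^k\|^2+|x^k-\kappa\eta^k-2c_*f^k|^2\big).$$

For small $\theta$, the result is

$$\Psi_{k+1}+\frac{\theta_k\|e^{k+1}\|^2}{2\beta(1-\theta_k)^2}\le W_k+\theta_k\Pi_k,\tag{18}$$

where

$$W_k=(1+2r\theta_k)\Psi_k+\frac{\theta_k}{2\beta}\|e^k\|^2,$$

$$\Pi_k=(c_*+C\theta)|f^k|^2-(c_*\rho_1^2-C\theta)|x^k|^2-\big(\tfrac1{2\beta}-C\theta\big)\|p^k\|^2 .$$

Our choice of $\theta_k$ gives $\theta_{k+1}^{-1}+2r\ge(1-\theta_k)^2/\theta_k$. Thus the left side of (18) is at least $W_{k+1}/(1+2r\theta_{k+1})$. Put $m_k=\prod_{i=k+1}^{n+1}(1+2r\theta_i)$ and $c_k=m_k\theta_k$. Then $(1-\theta)^2c_{k+1}\le c_k$, and summing (18) with weights $m_k$ yields

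$$0\le m_1W_1+\sum_{k=1}^nc_k\Pi_k .$$

Apply Lemma 3, noting that $\varepsilon_k^2/\gamma\le\rho^2|u^k|^2\le\rho_2^2|x^k|^2+C$. For small $\theta$, the resulting coefficients of $\|p^k\|^2$ and $|x^k|^2$ are negative. Since $2r\sum_{k=1}^nc_k=m_0-m_n$ and $W_1\le C'$, we obtain

$$c_n|x^n|^2\le C'm_0\le C'n^{2r/(2+2r-\theta)} .$$

The number $c_n>0$ does not depend on $n$, and the exponent is below $2\alpha'$ for small $\theta$. □

## 5 Lower bounds for Algorithm 1

We perturb an exact run by wave packets with small, disjoint supports. Because (3) and (5) act pointwise, the perturbations of $z^k$ and $\lambda^k$ stay within these supports. There the projection contributes at most $b-a$ per step, which will be negligible.

### 5.1 Construction of the perturbation

Let $L_0=\partial_t-\nu\Delta$ and $L=L_0+a_0$, with formal adjoints $L_0^*$ and $L^*$. For $w\in C_c^\infty(\mathcal O)$ we have $BLw=w$ and $B^*L^*w=w$. The energy estimate for the adjoint equation gives

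$$\|B^*\zeta\|\le t_0\|\zeta\|\quad\text{if }\zeta=0\text{ for }t>t_0 .\tag{19}$$

Fix a nonzero $\chi\in C_c^\infty(\{|x|<1\}\times(0,1))$. Let $\phi$ be the $L^2$-normalization of $\chi(x/R,t/R)\sin t$. Since $L_0L_0^*=-\partial_t^2+\nu^2\Delta^2$, there are $R_0,C_0$, depending only on $d$ and $\nu$, such that

$$\|L_0L_0^*\phi-\phi\|\le C_0/R,\qquad\|L_0^*\phi\|\le C_0\qquad(R\ge R_0).\tag{20}$$

Fix $\delta\in(0,1)$, $\alpha\ge0$, and a smooth function $X$ on $[0,\infty)$ that vanishes on $[M,\infty)$, where $M\ge1$. For large $n$, $A>0$ and $R_0\le R\le\log n$, define for $j\ge0$ and $k\le n$

$$N_j=\frac n{2M}e^{-j/R},\qquad h_j^4=\frac\gamma{\beta N_j},\qquad A_j=\frac{A}{\sqrt R}\,e^{\alpha j/R},\qquad s_{jk}=\frac{n-k+n^\delta}{N_j}.$$

Call $j$ *active* at step $k$ if $s_{jk}<M$. No index is active for $k\le n/2$, and $j$ is active during at most $MN_j$ steps. An index that is ever active satisfies $N_j>n^\delta/M$, so $j\le\log^2n$ and $h_j^4=O(n^{-\delta})$. For these indices and large $n$, we can therefore choose disjoint cylinders

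$$E_j=\{|x-x_j|<Rh_j\}\times(0,Rh_j^2)\subset\mathcal O,$$

whose total measure tends to zero. The functions $\phi_j=h_j^{-(d+2)/2}\phi((x-x_j)/h_j,t/h_j^2)$ are supported in $E_j$ and are orthonormal. Put

$$\pi^k=\sum_jA_jX(s_{jk})\phi_j,\qquad w^k=\beta^{-1}L_0^*(\pi^k-\pi^{k-1}),\qquad\tilde u^k=Lw^k .$$

Write $\mathcal N_k(F)^2=\sum_jA_j^2F(s_{jk})^2$ and $\mathbf 1=\chi_{[0,M)}$. For $F\in\{X',X-X',\mathbf 1\}$, the function $s^{2\alpha}F(s)^2$ has bounded variation. Comparing a Riemann sum in $\log s$ with its integral gives

$$\mathcal N_k(F)^2=P_k^2\Big(\int_{s_{0k}}^\infty F(s)^2s^{2\alpha-1}ds+O(1/R)\Big),\qquad P_k:=As_{0k}^{-\alpha},\tag{21}$$

where the implied constant depends only on $X,M,\alpha$.

**Lemma 4** *Let $(\bar u^k,\bar z^k,\bar\lambda^k)$ be a run that is exact from step $k_0$ on. Put $u^k=\bar u^k+\tilde u^k$ for $k\le n$, and define $z^k,\lambda^k$ by (3) and (5) with $\lambda^0=\bar\lambda^0$. For all large $n$, uniformly in $A$, $R$ and $k_0<k\le n$,*

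$$\gamma\|\tilde u^k\|\ge\mathcal N_k(X')-\frac{C_1}R\mathcal N_k(\mathbf 1),\qquad\|g^k\|\le\mathcal N_k(X-X')+\frac{C_1}R\mathcal N_k(\mathbf 1)+Z_k,$$

*where $C_1$ depends only on $X,M,d,\nu$, and*

$$Z_k=C_1\gamma(b-a)R^{(d+3)/2}\sum_{j\text{ active at step }k}h_j^{(d-2)/2}.$$

*Proof* We have $y^k=\bar y^k+w^k$. Summing (5) gives

$$\lambda^k-\bar\lambda^k=L_0^*\pi^k-\zeta^k,\qquad\zeta^k:=\beta\sum_{i\le k}(z^i-\bar z^i).$$

The exact run has zero residual for $k>k_0$. Hence

$$g^k=\gamma\tilde u^k+\pi^k+B^*w^k-B^*(a_0\pi^k)-B^*\zeta^k .\tag{22}$$

Since $s_{j,k-1}=s_{jk}+1/N_j$, Taylor's formula gives

$$\gamma w^k=\sum_{j\text{ active}}A_j\big(-X'(s_{jk})+O(n^{-\delta})\big)h_j^4L_0^*\phi_j .$$

The supports are disjoint, so (19) and (20) imply

$$\|w^k\|+\|B^*(a_0\pi^k)\|=O(Rn^{-\delta/2})\,\mathcal N_k(\mathbf 1),$$

$$\Big\|\gamma\tilde u^k+\sum_jA_jX'(s_{jk})\phi_j\Big\|\le\Big(\frac{C_0\sup|X'|}R+O(n^{-\delta/2})\Big)\mathcal N_k(\mathbf 1).$$

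As $R\le\log n$, the $O$-terms are $o(1/R)$.

It remains to bound $B^*\zeta^k$. By induction in the pointwise formulas (3) and (5), $z^i=\bar z^i$ outside the cylinders active at step $i$. Inside them, $|z^i-\bar z^i|\le b-a$. Thus $\zeta^k$ vanishes outside the active cylinders, and on $E_j$

$$|\zeta^k|\le\beta(b-a)MN_j=M\gamma(b-a)h_j^{-4}.$$

By (19), each active cylinder contributes at most $Rh_j^2\cdot M\gamma(b-a)h_j^{-4}|E_j|^{1/2}$ to $\|B^*\zeta^k\|$. Since $|E_j|\le2^dR^{d+1}h_j^{d+2}$, we obtain $\|B^*\zeta^k\|\le Z_k$. Insert these bounds in (22). □

### 5.2 Sharpness under test (A)

**Theorem 4** *Let $d\ge3$ and $\tau\ge0$. Let $\{\varepsilon_k\}$ be nonincreasing, with $\ell=\limsup_k\varepsilon_k\sqrt{\log k}\in(0,\infty]$. For every problem (1)–(2), every $\beta>0$ and every initial pair, some run under (A) satisfies*

$$\limsup_{n\to\infty}\|u^n-u\|\ge\frac\ell{2\gamma}.$$

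*Proof* Take any finite initial segment of a run and continue it exactly. By Theorem 1, the resulting controls $\bar u^k$ tend to $u$.

The function $X_0(s)=(1+2s)e^{-s}$ satisfies $X_0'(0)=1$ and $X_0-X_0'=4se^{-s}$. Hence $\int_0^\infty(X_0-X_0')^2\,ds/s=4$. Given $\delta\in(0,1)$, cut off $X_0$ far from the origin to obtain $X$ with

$$X'(0)=1,\qquad\int_0^\infty(X-X')^2\,\frac{ds}s<(2+\delta)^2 .$$

Use Lemma 4 with $\alpha=0$, $R=\log n$ and $A=\varepsilon_n/(2+\delta)$. Let $n\to\infty$ along a sequence on which $\varepsilon_n\sqrt{\log n}\to\ell$. By (21), $\mathcal N_k(\mathbf 1)/R=O(A/\sqrt{\log n})$. Since $d\ge3$,

$$Z_k=O\big((\log n)^{(d+7)/2}n^{-\delta/8}\big)=o(A).$$

For large $n$, Lemma 4 and (21) thus give $\|g^k\|\le\varepsilon_n\le\varepsilon_k$ for $k_0<k\le n$. So (4) holds up to step $n$. Moreover, $s_{0n}=2Mn^{\delta-1}$, and therefore

$$\|u^n-u\|\ge\|\tilde u^n\|-o(1)\ge(1-o(1))\frac{\sqrt{1-\delta}}{(2+\delta)\gamma}\,\varepsilon_n\sqrt{\log n}-o(1).$$

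Every finite segment can be extended in this way. Repeating the extension with $\delta\to0$, and with $n$ sufficiently large each time, gives the required run. □

### 5.3 Sharpness under test (R)

**Theorem 5** *Let $0<\rho<1$, and let $\beta>0$ and the initial pair be arbitrary.*

*(i) If $d\ge3$ and $u\ne0$, some run under (R) satisfies $\sup_nn^{-\alpha'}\|u^n\|=\infty$ for all $\alpha'<\alpha(\rho)$.*

*(ii) Let $d=2$ and $\alpha'<\alpha(\rho)$. There is $C_*=C_*(\alpha',\rho,\nu)>0$ such that, if $\|u\|\ge C_*(b-a)$, some run under (R) satisfies $\sup_nn^{-\alpha'}\|u^n\|=\infty$.*

*Proof* Given $\alpha'<\alpha(\rho)$, choose $0<\rho_0<\rho_1<\rho$ and $\delta\in(0,1)$ such that $\alpha:=\alpha(\rho_0)$ satisfies $(1-\delta)\alpha>\alpha'$. Let $\kappa=(1-\rho_0^2)^{-1/2}$, so that $2\alpha=(\kappa-1)/(\kappa+1)$. With $\hat s=(1+\kappa)s$, put $X_0(s)=(1+\kappa\hat s)e^{-\kappa s}$. Then

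$$X_0'=\kappa^2(1-\hat s)e^{-\kappa s},\qquad X_0-X_0'=(1+\kappa)(1-\kappa+\kappa\hat s)e^{-\kappa s}.$$

Under the probability density proportional to $s^{2\alpha-1}e^{-2\kappa s}$, both $\hat s$ and $\hat s^2$ have mean $(\kappa-1)/(2\kappa)$. Hence

$$\frac{\int_0^\infty(X_0-X_0')^2s^{2\alpha-1}ds}{\int_0^\infty(X_0')^2s^{2\alpha-1}ds}=\frac{(1+\kappa)^2\kappa(\kappa-1)/2}{\kappa^3(\kappa+1)/2}=\rho_0^2 .$$

Cutting off $X_0$ far from the origin, we obtain $X$ and $\varsigma>0$ such that

$$I_-+2\varsigma\le\rho_1(I_+-\varsigma),$$

where $I_\pm\ge0$ are given by

$$I_-^2=\int_0^\infty(X-X')^2s^{2\alpha-1}ds,\qquad I_+^2=\int_0^\infty(X')^2s^{2\alpha-1}ds .$$

As before, continue a given finite segment exactly and perturb it by Lemma 4. If $k>k_0$ and $s_{0k}\ge M$, then $g^k=0$. Consider the steps with $s_{0k}<M$. The part of $I_+^2$ omitted in (21) is $O(s_{0k}^{2\alpha})$. We can therefore fix $R$, independently of $n$ and $A$, such that

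$$\gamma\|\tilde u^k\|\ge(I_+-\varsigma)P_k-C_2A,\qquad\|g^k\|\le(I_-+\varsigma)P_k+Z_k .\tag{23}$$

There are at most $1+R\log(M/s_{0k})=O(s_{0k}^{-\alpha})$ active indices, so

$$Z_k\le C_3\frac{\gamma(b-a)}A\,P_k\max_{j\text{ active}}h_j^{(d-2)/2}.$$

The numbers $\varsigma,C_2,C_3$ depend only on $\alpha',\rho,\nu,d$. Choose

$$A=\frac{(\rho-\rho_1)\gamma\|u\|}{2(C_2+1)} .$$

Then $Z_k\le\varsigma P_k$ if $d\ge3$ and $n$ is large. The same holds if $d=2$ and $\|u\|\ge C_*(b-a)$ for a suitable $C_*$. In both cases, (23) gives

$$\|g^k\|\le\rho_1(\gamma\|\tilde u^k\|+C_2A).$$

Now $\bar u^k\to u$, and $\tilde u^k$ is supported in $\bigcup_jE_j$, whose measure tends to zero. For large $n$ and all $n/2<k\le n$, it follows that

$$\|u^k\|\ge\|u\|/2,\qquad\|\tilde u^k\|\le\|u^k\|+A/\gamma .$$

Consequently,

$$\|g^k\|\le\rho_1\gamma\|u^k\|+(C_2+1)A\le\rho\gamma\|u^k\|=\tau\|u^k\| .$$

Thus test (R) is passed up to step $n$. At $k=n$, estimate (23) yields $\|u^n\|\ge c\,n^{(1-\delta)\alpha}$ with $c>0$ independent of $n$.

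Repeating this extension proves (ii). For (i), let $\alpha'$ increase to $\alpha(\rho)$ along the successive extensions. □

**Remark 2** The experiments in [5] use $\rho=10$ and $\rho=1$. A run remains a run when $\tau$ increases, so Theorem 5 also holds for $\rho=1$, with $\alpha(1)=\frac12$. For $\rho>1$, the test gives no bound even on a single step. Indeed, compactness of $B$ provides a unit vector $w$ with $\|(H+\beta B^*B)w\|<\tau$. The exact minimizer of $j_k$ plus any sufficiently large multiple of $w$ then passes (R).

## 6 Examples in low dimensions

**Example 1** The hypothesis of Theorem 5(ii) can be met for any $\Omega,\omega,\gamma,a,b$. Take $\varphi=0$, $a_0=0$, and $y\in C_c^\infty(\mathcal O)$ with $0\le y\le b/2$. Put $y_d=y+\gamma L^*Ly$. Then $DJ(Ly)=0$, so $u=Ly$, and $\|u\|$ is as large as desired if $y$ oscillates rapidly. Here zero is a Lagrange multiplier. Assuming a multiplier would therefore not improve Theorem 3.

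**Example 2** We show that $o$ cannot be replaced by $O$ in the condition $\varepsilon_k=o((\log k)^{-1/2})$, in any dimension $d\ge1$. Let $\omega=\Omega$, $a=0$, $a_0=0$, $\varphi=0$ and $y_d=0$, so that $u=0$. Let $\varepsilon_k=\ell/\sqrt{\log(k+1)}$ with $\ell>0$.

Let $\psi\ge0$ be the normalized first Dirichlet eigenfunction, with $-\nu\Delta\psi=\mu_1\psi$. Suppose that $l_k\in C_c^\infty(0,T)$ satisfy $l_{-1}=l_0=0$ and $l_{k-1}\le2l_k$. Put

$$\lambda^k=-l_k\psi,\qquad y^k=(\lambda^k-\lambda^{k-1})/\beta,\qquad u^k=Ly^k .$$

Then $y^k+\lambda^k/\beta\le0$, so (3) and (5) hold with $z^k=0$. Such sequences form a convex cone, and $g^k$ depends linearly on them:

$$g^k=(U_k-W_k)\psi+(\gamma\mu_1+B^*)y^k,$$

$$U_k=\frac\gamma\beta(l_{k-1}-l_k)',\qquad W_k(t)=\int_t^Te^{-\mu_1(t'-t)}l_k(t')\,dt' .$$

Let $F(s)=e^{4\beta s/\gamma}\chi_0(s)$, where $\chi_0$ is smooth, nonincreasing, equal to $1$ for $s\le0$ and to $0$ for $s\ge1$. For large $n$, take a smooth $\chi_n$ with $0\le\chi_n\le1$ and $|t\chi_n'|\le C$, supported in $[2n^{-1/2},2n^{-1/4}]$ and equal to $1$ on $[4n^{-1/2},n^{-1/4}]$. Then

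$$l_k(t)=\chi_n(t)\,t^{-3/2}F((n-k)t^2)$$

belongs to the cone and vanishes for $k\le3n/4$. Moreover,

$$l_{k-1}-l_k=\chi_nt^{1/2}\int_0^1F'((n-k+r)t^2)\,dr .$$

Put $t_0=4n^{-1/2}$, $t_*=(|n-k|+1)^{-1/2}$, $t_1=\min\{t_*,n^{-1/4}\}$ and $\hat t=\max\{t,t_0\}$. The functions $F$, $F'$ and $sF''$ are $O(1/(1+|s|))$. Hence

$$|U_k|+|W_k|+\hat t^{-1}|l_{k-1}-l_k|\le C\,\hat t^{-1/2}\min\{1,(t_*/\hat t)^2\},$$

and the left side vanishes for $t>2n^{-1/4}$. On $[t_0,t_1]$, the values $F(0)=1$ and $F'(0)=4\beta/\gamma$ show that both $U_k$ and $W_k$ equal $2t^{-1/2}+O(t_1^{-1/2})$. Integrating these estimates gives

$$\|g^k\|\le C\min\{1,n/k\},\qquad\|u^k\|\le Cn/k\ \ (k\ge2n),\qquad\gamma\|u^n\|\ge\sqrt{\log n}-C .$$

Now add these sequences over all large $n=2^i$, with coefficients $c\ell/\sqrt{\log n}$. Only those with $n<4k/3$ contribute at step $k$. The total residual is at most $Cc\ell/\sqrt{\log(k+1)}$, which is below $\varepsilon_k$ for small $c>0$. The resulting run starts at the solution and satisfies $\liminf_i\|u^{2^i}\|\ge c\ell/\gamma$.

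## 7 Conclusion

The multiplier-free convergence theorem of [5] extends to residuals of size $o((\log k)^{-1/2})$, and this order is sharp in every dimension. Under (6), the stopping test of [5] controls the mean square error, but for $d\ge2$ it admits growth with the exact worst-case exponent $\alpha(\rho)$. Theorem 1 gives a simple remedy: replace the term $\tau\|u^k\|$ in that test by a constant multiple of $1/\log(k+1)$.

The upper bounds hold for every inner solver, including CG. The lower bounds show what the tests can guarantee in function space, and we do not claim that CG itself produces the extremal runs. We have not determined the optimal constant under (A) for $d\le2$, or the growth exponent under (R) for $d=1$.

## References

1. Attia, A., Schliserman, M., Sherman, U., Koren, T.: Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274 (2025)
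2. Baillon, J.-B.: Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. C. R. Acad. Sci. Paris **290**, 757–760 (1980)
3. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
4. Eckstein, J., Yao, W.: Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM. Math. Program. **170**, 417–444 (2018)
5. Glowinski, R., Song, Y., Yuan, X.: An ADMM numerical approach to linear parabolic state constrained optimal control problems. Numer. Math. **144**, 931–966 (2020)
6. Harvey, N.J.A., Liaw, C., Plan, Y., Randhawa, S.: Tight analyses for non-smooth stochastic gradient descent. In: Proceedings of COLT (2019)
7. Jiao, Y., Jin, Q., Lu, X., Wang, W.: Alternating direction method of multipliers for linear inverse problems. SIAM J. Numer. Anal. **54**, 2114–2137 (2016)
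8. Le, B.K., Mordukhovich, B.S., Théra, M.A.: Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536 (2026)
9. Liu, K., Hu, J.: Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305 (2026)
10. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: Proceedings of ICML (2013)
11. Song, H., Yang, J., Yang, Y., Yuan, J.: An inexact alternating direction method of multipliers for constrained parabolic optimal distributed control problems. arXiv:2603.00769 (2026)
12. Song, Y., Yuan, X., Yue, H.: Implementation of the ADMM to parabolic optimal control problems with control constraints and beyond. arXiv:2005.01582 (2020)
13. Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023)
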